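# Stitched Archives: Recovering from Any Fixed Number of Local Failures in Deterministic MDPs with Polylogarithmically Many Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Diversity (QD) methods such as AutoQD store many policies in the hope that the archive remains useful after the environment changes. We ask how large an archive must be when the change blocks up to $f$ states or state–action pairs that are not known in advance. For fixed $f$, an agent that must select one stored policy can need order $H^f$ policies at horizon $H$.

We prove that switching between stored policies reduces this to a power of $\log H$. In every deterministic episodic MDP with a fixed start state and scores in $[0,1]$, an archive of $\varepsilon^{-f}\,O(f\log(2H/\varepsilon))^{3f+3}$ policies allows $\varepsilon$-optimal recovery from every such failure, provided the agent may switch at every step. The bound does not depend on the state or action space. Determinism is necessary: for $\varepsilon<1/f$, one random transition can force $(H-1)^{f-1}/f$ policies.

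The result rests on a theorem about directed graphs with polynomially bounded nonnegative integer lengths. For fixed $f$ and $\varepsilon$, a subgraph of polylogarithmic out-degree preserves all distances to a given target within a factor $1+\varepsilon$ after any $f$ failures. To our knowledge, near-linear size was previously known only for a single failure.

## 1 Introduction

An optimal policy can become useless when one step of its route stops working. Quality-Diversity optimization prepares for this by keeping an archive of good policies that behave differently (Mouret & Clune, 2015). Such archives have allowed damaged robots to recover within a few trials (Cully et al., 2015).

AutoQD (Hedayatian & Nikolaidis, 2025) builds an archive without hand-designed behavior descriptors, by comparing the states and actions that policies visit. One of its main motivations is adaptation. Its experiments alter the dynamics and then measure the best policy in the archive. Its theorem, however, concerns only the accuracy of the policy embedding. This leaves a basic question open: **how many policies must be stored so that the archive is guaranteed to be useful after a change that nobody anticipated?**

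We study this question for local failures, in which up to $f$ states or state–action pairs become unusable. If the agent selects one stored policy, as in the AutoQD experiments, the answer is of order $H^f$ for fixed $f$. The agent could instead *stitch*, by choosing at each state which stored policy to follow. With few actions this is trivially enough, since one can store a policy for each action. With large or continuous action sets, it is not clear that stitching helps. We show that in deterministic episodic MDPs it reduces the dependence on the horizon to a power of $\log H$, whatever the action set.

The main idea is that trajectories which share a point of failure must meet, and trajectories which meet can be spliced. We use this to prove that every sufficiently large family of trajectories from one state contains one whose beginning can replace the beginning of another. The replacement has almost no extra cost and avoids the failures that the original avoided. The required family size depends on the number of cost levels and not on the number of steps.

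Our contributions are:

1. A substitution lemma for families of trajectories (Sec. 3.1).
2. An algorithm that sparsifies a weighted directed graph while approximately preserving distances to one target under any $f$ failures (Theorem 1). It extends the single-failure result of Baswana et al. (2020) to every fixed $f$.
3. Stitched archives for deterministic episodic MDPs whose size, for fixed $f$ and $\varepsilon$, is polylogarithmic in the horizon and the number of start states (Theorem 2).
4. Lower bounds showing that both stitching and determinism are needed, and that exponential dependence on $f$ is unavoidable (Sec. 4).

## 2 Background

### 2.1 Markov decision processes and local failures

We consider episodic MDPs with a terminal state $\bot$ and a finite set of $n_0$ start states. Every trajectory from a start state reaches $\bot$ within $H$ steps and has total reward at most $1$. Individual rewards may have either sign. Deterministic MDPs may have arbitrary state and action sets, and stochastic MDPs are assumed finite. A *policy* is a map from states to actions.

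A *site* is a nonterminal state or a state–action pair. A *failure set* $F$ consists of at most $f$ sites. A trajectory that touches $F$ scores $0$. Any other trajectory scores its total reward, or $0$ if that total is negative.

We write $J_F(\pi,s)$ for the expected score of $\pi$ from $s$, and
$$V_F(s)=\sup_\pi J_F(\pi,s).$$
If $F'\subseteq F$, then $V_{F'}(s)\ge V_F(s)$.

### 2.2 Adaptation with an archive

An archive $\mathbb A$ is a finite set of policies, chosen with knowledge of the undamaged MDP but not of $F$. A policy $\pi$ is *stitched* from $\mathbb A$ if at every state it agrees with some member of $\mathbb A$.

The archive is *$(f,\varepsilon)$-adaptive by stitching* if, for every failure set $F$ and start state $s$, some stitched policy $\pi$ satisfies
$$J_F(\pi,s)\ge V_F(s)-\varepsilon .$$
It is *$(f,\varepsilon)$-adaptive by selection* if $\pi$ can always be taken from $\mathbb A$ itself. In both cases the benchmark is the best policy for the damaged environment.

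### 2.3 Distances after failures

Let $G$ be a finite directed graph without loops or parallel edges, with nonnegative edge lengths $w$ and a target $t$. We write $d_{G-F}(v)$ for the distance from $v$ to $t$ after deleting $F$, and set it to $\infty$ if no path remains.

Paths are simple. The part of a path $P$ from $x$ to $y$ is $P[x,y]$. Throughout, $\log$ has base two and $C$ denotes an absolute constant.

## 3 Method

A deterministic MDP is a directed graph. Keeping $M$ outgoing edges at each state corresponds to storing $M$ policies, where the $k$-th policy takes the $k$-th retained action. We therefore look for a subgraph of small out-degree. We first bound how many trajectories from one state can be mutually irreplaceable, and then use that bound to sparsify all states together.

### 3.1 Substituting one trajectory for another

Fix vertices $v\ne t$ and a finite family of paths $(P_i)_{i\in I}$ from $v$ to $t$. Each path has:

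- a set $F_i$ of at most $f$ vertices, none of which lies on $P_i$;
- a *level* $c_i(y)\in\{1,\dots,K\}$ at each vertex $y$ of $P_i$, nondecreasing along the path.

In our application, the level is the rounded logarithm of the length traveled from $v$.

We say that $j$ **substitutes for** $i$ if some vertex $y\neq v$ lies on both paths and
$$c_j(y)\le c_i(y),\qquad P_j[v,y]\cap F_i=\varnothing. \tag{1}$$
An agent facing $F_i$ can then follow $P_j$ to $y$ and continue along $P_i$.

**Lemma 1 (Substitution).** *If no index substitutes for a different index, then $|I|\le(18K)^f$.*

The proof is in Appendix A. It examines the earliest meetings between paths and finds a large subfamily in which every member has a failure that blocks no other member. Those failures can be discarded, which permits induction on $f$.

### 3.2 The sparsification algorithm

Lemma 1 cannot be applied independently at each vertex. A substitute uses edges at other vertices, and those edges may be deleted too. Repeated substitution could then accumulate a large error. We control this by adding whole paths to the subgraph and limiting how often a path is rerouted.

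Subdividing edges reduces edge failures to vertex failures, so we describe the algorithm for vertex failures. Suppose $G$ has $n\ge2$ vertices and lengths in $\{0\}\cup[1,W]$. Set
$$L=\lfloor\log n\rfloor+1,\qquad \delta=\frac{\varepsilon}{2L^2},\qquad K=2+\lfloor\log_{1+\delta}(nW)\rfloor,$$
$$Q=(18K)^f,\qquad \beta=L\,(1+16fQ\ln n). \tag{2}$$

There is one *demand* $i=(v_i,F_i)$ for every $v_i\ne t$ and every set $F_i$ of at most $f$ vertices with $d_{G-F_i}(v_i)<\infty$. Each demand maintains a path $P_i$ from $v_i$ to $t$ that avoids $F_i$.

Let $B$ be the current set of retained edges. A *bypass* for $i$ at $v\in P_i\setminus\{t\}$ is a path in $B$ from $v$ to a later vertex $y$ of $P_i$ that avoids $F_i$ and has length at most $(1+\delta)\,w(P_i[v,y])$. If there is no bypass, $v$ is *critical* for $i$.

Given a parameter $\ell$, a demand is *heavy* if it has at least $\ell/2$ critical vertices. Let $Z$ be the number of pairs $(i,v)$ with $i$ heavy and $v$ critical for $i$.

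**Algorithm 1: Sparsification for stitching**

```
Input: graph G, target t, number of failures f, accuracy ε
Give each demand i a shortest path P_i in G − F_i
U ← all vertices
while U is nonempty:                                   (one phase)
    B ← edges of G whose tail is outside U
    for ℓ = 2^L, 2^(L−1), …, 2:                        (one round)
        while some demand is heavy:
            add to B the path of a heavy demand, chosen to minimize Z
        reroute every P_i through its bypasses and erase loops
    delete from G all edges outside B
    U ← vertices of U whose out-degree exceeds 2β
return G
```

**Theorem 1 (Fault-tolerant sparsification).** *Let $G$ be a directed graph with $n\ge2$ vertices, a target $t$, and lengths in $\{0\}\cup[1,W]$, where $W\ge1$. Let $f\ge1$ and $0<\varepsilon\le1$. There is a subgraph $G'$ of maximum out-degree at most*
$$Cf\log^2 n\left(\frac{C\log^2 n\,\log(nW)}{\varepsilon}\right)^{f} \tag{3}$$
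*such that, for every vertex $v$ and every set $F$ of at most $f$ vertices and edges,*
$$d_{G'-F}(v)\le(1+\varepsilon)\,d_{G-F}(v).$$
*It can be computed deterministically with $n^{O(f)}$ arithmetic operations.*

The proof is in Appendix A. An episodic MDP may have infinitely many states, but only a bounded number of trajectories from each start state are needed to answer all failure sets. Applying Theorem 1 to their union gives our main result.

**Theorem 2 (Small stitched archives).** *Let $f\ge1$ and $0<\varepsilon\le1$. Every deterministic episodic MDP as in Sec. 2.1 has an archive that is $(f,\varepsilon)$-adaptive by stitching and satisfies*
$$|\mathbb A|\le \varepsilon^{-f}\left(Cf\log\frac{2n_0H}{\varepsilon}\right)^{3f+3}. \tag{4}$$

The proof is in Appendix B. One archive handles all failure sets, and no smoothness of the rewards or dynamics is required.

## 4 Comparisons

### 4.1 Baselines

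We compare with selection, the protocol used to evaluate AutoQD, and with stitching under stochastic dynamics. The upper bounds below use a standard branching argument.

**Proposition 3.** *Consider MDPs with one start state, and let $f\ge1$ and $0<\varepsilon\le1$.*

*(a) An archive that is $(f,\varepsilon)$-adaptive by selection exists with at most $2(2H)^f$ policies in deterministic MDPs, and at most $2(2fH/\varepsilon)^f$ policies in stochastic MDPs.*

*(b) If $H\ge2f$ and $\varepsilon<1/2$, some deterministic MDP requires at least $(H/(2f))^f$ policies for selection.*

*(c) If $H\ge2$ and $\varepsilon<1/f$, some MDP in which only the first transition is random requires at least $(H-1)^{f-1}/f$ policies for stitching.*

*(d) If $q=\lfloor1/(2\varepsilon)\rfloor\ge1$ and $H\ge q+f$, some deterministic MDP requires at least $2^{f-1}q$ policies for stitching.*

The proof is in Appendix C.

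### 4.2 Main results: archive size

**Table 1.** Worst-case archive size as $H$ grows, for one start state, fixed $f\ge2$ and fixed $\varepsilon<1/f$.

| Dynamics | Selection | Stitching |
|---|---|---|
| Deterministic | $\Theta(H^f)$ | $O(\log^{3f+3}H)$ |
| Stochastic | $\Theta(H^f)$ | between $\Omega(H^{f-1})$ and $O(H^f)$ |

In the stochastic worst case, stitching saves at most one factor of $H$. With two failures, a single fair coin flip already forces the archive to grow linearly in $H$.

Example (b) also bears on descriptor design. Each optimal repair differs from the undamaged optimum in only $f$ of its $H$ steps. Their normalized state–action visit distributions are therefore within total variation distance $f/H$. Policies that are essential for adaptation can be almost indistinguishable by occupancy.

### 4.3 Application: adaptation to unknown damage

The agent does not need to be told $F$. Suppose each failed episode reveals a failed site that it touched. The agent keeps the set $F'$ of revealed sites and runs the stitched trajectory for $F'$.

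If $V_F(s)\le\varepsilon$, every trajectory is already $\varepsilon$-optimal. Otherwise the trajectory for $F'$ avoids $F'$ and has reward at least $V_{F'}(s)-\varepsilon\ge V_F(s)-\varepsilon$. It either succeeds or reveals a new site. The archive of Theorem 2 thus gives an $\varepsilon$-optimal episode after **at most $f$ failed episodes**.

Theorem 1 also covers discounted goal reaching in finite deterministic MDPs with cycles. Give each step length one, so that reaching the goal in $T$ steps earns $\gamma^T$. The loss from sparsification is at most $\gamma^T-\gamma^{(1+\varepsilon)T}\le\varepsilon/e$, for every discount factor.

## 5 Related work

**Quality-Diversity and damage recovery.** Cully et al. (2015) search a precomputed archive after damage. Chatzilygeroudis et al. (2018) plan sequences of archived behaviors, so stitching is not itself a new idea. AutoQD (Hedayatian & Nikolaidis, 2025) learns the descriptors from occupancy measures. These works demonstrate adaptation empirically. We bound the archive size needed for a worst-case guarantee.

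**Diverse policies in reinforcement learning.** SMERL (Kumar et al., 2020) and DOMiNO (Zahavy et al., 2022) train diverse near-optimal policies and select among them after a perturbation. Barreto et al. (2017) and Zahavy et al. (2021) combine stored policies when the reward changes and the dynamics stay fixed.

**Fault-tolerant subgraphs.** This literature usually fixes a source, which is equivalent to fixing a target after reversing the edges. Two results are closest to Theorem 1:

- Baswana, Choudhary & Roditty (2018) preserve *reachability* under $f$ failures with $2^fn$ edges, without controlling lengths.
- Baswana et al. (2020) preserve directed distances within $1+\varepsilon$ under *one* failure with $\widetilde O(n\log W/\varepsilon)$ edges.

Both are sharper than our bound in their own settings, and Proposition 3(d) combines the ideas behind their lower bounds.

For exact distances in unweighted graphs and fixed $f$, one can need $\Omega(n^{2-1/(f+1)})$ edges (Parter, 2015), and $\widetilde O(n^{2-1/2^f})$ suffice (Bodwin et al., 2017). In undirected graphs, Bilò et al. (2016) obtain stretch $2f+1$ under $f$ edge failures with $O(fn)$ edges. We know of no earlier near-linear bound with stretch $1+\varepsilon$ for directed graphs and $f\ge2$.

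**Proof techniques.** The branching argument in Appendix B is the standard construction of representative families (Monien, 1985). Lemma 1 resembles the set-pair inequality of Bollobás (1965), whose bound grows with the sizes of both sets. Splicing removes the dependence on the size of the path. Adding whole paths, and trading a small increase in length for fewer missing edges, are ideas from spanner constructions (Baswana et al., 2010; Cygan et al., 2013). The new ingredients are Lemma 1 and its use to show that some path is always worth adding.

## 6 Conclusion

For a fixed number of local failures and fixed accuracy, stitching reduces the worst-case archive size in deterministic episodic MDPs from polynomial to polylogarithmic in the horizon. The best single policy can therefore greatly understate how well an archive adapts.

**Limitations.** The construction uses a model of the undamaged MDP and is not a guarantee for AutoQD's optimizer. Global changes such as friction or mass are outside our failure model. If time is appended to the state to make a task episodic, each failed state–time pair counts separately. The number of switches is unrestricted, so Theorem 2 is informative only for large action sets. We do not bound the memory needed to represent an individual policy.

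**Future work.** The lower bound is of order $2^f/\varepsilon$, while our upper bound contains $\varepsilon^{-f}$ and logarithmic factors. We have not closed this gap. It also remains open whether few switches suffice, and whether the result extends to general discounted rewards in MDPs with cycles.

## Appendix A: Proof of Theorem 1

The proof has three steps.

1. We prove the substitution lemma.
2. We show that one round adds few edges and halves the bound on the number of missing edges in every path.
3. We combine the rounds and phases to bound the maximum out-degree and the total increase in length.

The only external result we use is Turán's theorem: an undirected graph on $N$ vertices with no independent set larger than $Q$ has at least $\frac N2\left(\frac NQ-1\right)$ edges.

### A.1 The substitution lemma

*Proof of Lemma 1.* We use strong induction on $f$. If $f=0$, any two paths meet at $t$, and one with the smaller or equal level there substitutes for the other. Hence $|I|\le1$.

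Now let $f\ge1$ and $N=|I|\ge2$.

**Pairing by earliest contact.** A *contact* is a triple $(j,i,y)$ in which $i\neq j$, the vertex $y\ne v$ lies on both paths, and $c_j(y)\le c_i(y)$. Its *level* is $c_j(y)$ and its *leader* is $j$. Any two paths have a contact at $t$.

Repeatedly choose a contact of minimum level among the remaining indices, and remove both of its indices. This produces $\lfloor N/2\rfloor\ge N/3$ disjoint pairs. Some level $\theta$ is used by at least $N/(3K)$ pairs. Let $J$ be the set of indices in the pairs of level $\theta$.

All of $J$ was still present when the first of these pairs was chosen. Therefore:
$$\text{every contact between two members of }J\text{ has level at least }\theta. \tag{5}$$

**Each leader contains a failure that lies on no other path.** Let $j\in J$ be the leader of its pair. Let $z$ be the first vertex after $v$ on $P_j$ that also lies on $P_i$ for some $i\in J\setminus\{j\}$. Fix such an $i$ and *assign* $j$ to it.

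The vertex $z$ comes no later than the contact at which $j$ was paired. Levels are nondecreasing, so $c_j(z)\le\theta$. By (5), $c_i(z)\ge\theta$. Thus $c_j(z)\le c_i(z)$.

Since $j$ does not substitute for $i$, the path $P_j[v,z]$ contains a vertex $y_j\in F_i$. This vertex is neither $v$ nor $z$, because both lie on $P_i$. By the choice of $z$,
$$y_j\text{ lies on }P_j\text{ and on no other path indexed by }J. \tag{6}$$
In particular, different leaders have different vertices $y_j$.

**Discarding failures.** Let $r_i$ be the number of leaders assigned to $i$. Their vertices $y_j$ are distinct members of $F_i$, so $r_i\le f$. Also $\sum_{i\in J}r_i\ge N/(3K)$.

Since $\sum_{r\ge1}2^{-r}=1$, there is an $r\in\{1,\dots,f\}$ for which $J_r=\{i\in J:r_i=r\}$ satisfies
$$|J_r|\ge\frac{N}{3K\,r\,2^r}.$$

Form an undirected graph on $J_r$ by joining each $i$ to those of its assigned leaders that belong to $J_r$. Every subgraph has average degree at most $2r$, so the graph can be colored with $2r+1$ colors. It therefore has an independent set $I'$ with
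$$|I'|\ge\frac{N}{3K\,r\,2^r(2r+1)}\ge\frac{N}{(18K)^r}. \tag{7}$$
The last step uses $r(2r+1)\le3\cdot9^{r-1}$.

For $i\in I'$, none of its $r$ assigned leaders lies in $I'$. By (6), the corresponding $r$ vertices of $F_i$ lie on no path indexed by $I'$. Deleting them from $F_i$ does not affect condition (1) within $I'$.

The family $I'$ thus has no substitutions between different indices, and its failure sets now have size at most $f-r$. By induction, $|I'|\le(18K)^{f-r}$. Combining this with (7) gives $N\le(18K)^f$. ∎

### A.2 One round

Call an edge *missing* if it is not in $B$. Every missing edge of a demand path has its tail in $U$. An edge of $P_i$ that lies in $B$ is itself a bypass, so every critical vertex is the tail of a missing edge. In particular, critical vertices lie in $U$.

**Lemma 2.** *Suppose every demand path has fewer than $\ell$ missing edges at the start of the round with parameter $\ell$. The round adds at most $(1+16fQ\ln n)\,|U|$ edges to $B$. Afterwards every demand path still avoids its failure set, has fewer than $\ell/2$ missing edges, and is at most $1+\delta$ times as long as before.*

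*Proof.* The paths stay fixed while edges are being added. A vertex that is not critical for a demand cannot become critical, and a demand that is not heavy cannot become heavy.

**Some path reduces $Z$ substantially.** Suppose $Z>0$. For $v\in U$, let $I_v$ be the set of heavy demands for which $v$ is critical, and put $N_v=|I_v|$. Then $Z=\sum_{v\in U}N_v$.

Consider the paths $P_i[v,t]$ for $i\in I_v$, with their failure sets $F_i$. For a vertex $y$ on such a path, write $x=w(P_i[v,y])$ and define
$$c_i(y)=\begin{cases}1,&x=0,\\ 2+\lfloor\log_{1+\delta}x\rfloor,&x\ge1.\end{cases}$$
These levels are nondecreasing and lie in $\{1,\dots,K\}$. Moreover,
$$c_j(y)\le c_i(y)\quad\Longrightarrow\quad w(P_j[v,y])\le(1+\delta)\,w(P_i[v,y]).$$
Hence, if $j$ substitutes for $i$ in this family, adding $P_j$ to $B$ gives $i$ a bypass at $v$. This includes the case $j=i$.

Join two members of $I_v$ when either substitutes for the other. By Lemma 1, this graph has no independent set larger than $Q$. By Turán's theorem, the number of ordered pairs $(j,i)$ in which $j$ substitutes for $i$, including $j=i$, is at least
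$$N_v+\frac{N_v}{2}\left(\frac{N_v}{Q}-1\right)\ge\frac{N_v^2}{2Q}.$$

Summing over $v$ and applying Cauchy–Schwarz gives at least $Z^2/(2Q|U|)$ such triples $(j,i,v)$. There are at most $2Z/\ell$ heavy demands. Some heavy $j$ is therefore the first entry of at least $Z\ell/(4Q|U|)$ triples. Adding $P_j$ removes all the corresponding pairs $(i,v)$ from the count. The algorithm's choice is at least as good, so
$$Z_{\mathrm{new}}\le Z\exp\left(-\frac{\ell}{4Q|U|}\right). \tag{8}$$

**Few edges are added.** There are at most $n(n+1)^f\le n^{2f+1}$ demands, so initially $Z\le n^{2f+2}\le n^{4f}$. Suppose the round adds $T\ge1$ paths. Before the last addition we have $Z\ge1$, and (8) gives
$$(T-1)\,\ell\le16fQ\,|U|\ln n.$$
Each of the first $T-1$ paths adds fewer than $\ell$ edges. The last path is simple, so it adds at most $|U|$ edges. This proves the bound on the number of edges.

**Rerouting.** When no demand is heavy, start at the first vertex of $P_i$. At a critical vertex, take the next edge of $P_i$. At any other vertex before $t$, take a bypass. Each move ends strictly later on $P_i$, so the resulting walk reaches $t$.

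The walk avoids $F_i$. Its bypasses replace edge-disjoint parts of $P_i$, so its length is at most $(1+\delta)w(P_i)$. It takes a missing edge only on a move from a critical vertex, and there are fewer than $\ell/2$ such moves. Erasing loops preserves these properties because lengths are nonnegative. ∎

### A.3 Combining rounds and phases

At the start of a phase, every demand path lies in the current graph and has fewer than $n<2^L$ edges. Apply Lemma 2 for $\ell=2^L,\dots,2$. After these $L$ rounds:

- no demand path has a missing edge;
- every path length has grown by a factor of at most $(1+\delta)^L$;
- at most $\beta|U|$ retained edges have their tail in $U$.

Consequently fewer than $|U|/2$ vertices of $U$ have out-degree above $2\beta$. The algorithm ends after at most $L$ phases. The graph only loses edges from one phase to the next, so its final maximum out-degree is at most $2\beta$.

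Every demand has a path in the final graph that avoids its failure set. Its length exceeds that of the original shortest path by a factor of at most
$$(1+\delta)^{L^2}\le e^{\varepsilon/2}\le1+\varepsilon.$$
By (2), $K=O(\log^2n\,\log(nW)/\varepsilon)$, so $2\beta$ is bounded by (3).

Each added path contributes at least one new edge. Critical vertices can be found by shortest-path computations, and there are $n^{O(f)}$ demands. The algorithm therefore uses $n^{O(f)}$ operations.

To allow edge failures, first replace each edge $e=(x,y)$ by $x\to e\to y$, with lengths $w(e)$ and $0$. The new graph has at most $n^2$ vertices. Sparsify it, and retain an original edge whenever its first half is retained. The degree and distance guarantees carry over, and only the constant $C$ changes. ∎

## Appendix B: Proof of Theorem 2

We first reduce the MDP to finitely many trajectories.

**Lemma 3.** *Fix a start state $s$ of a deterministic episodic MDP and let $\eta>0$. There is a set of at most $2(2H)^f$ trajectories from $s$, all of positive total reward, with the following property. For every failure set $F$ with $V_F(s)>0$, one of them avoids $F$ and has total reward at least $V_F(s)-\eta$.*

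*Proof.* If $V_\varnothing(s)=0$, take the empty set. Otherwise build a tree whose nodes are labeled by sets $F'$ with $V_{F'}(s)>0$, starting from $F'=\varnothing$.

At each node choose a trajectory $\tau_{F'}$ that avoids $F'$ and whose reward is positive and at least $V_{F'}(s)-\eta$. If $|F'|<f$, create a child $F'\cup\{x\}$ for each site $x$ of $\tau_{F'}$ with $V_{F'\cup\{x\}}(s)>0$. A trajectory has at most $2H$ sites, so the tree has at most $2(2H)^f$ nodes.

Given $F$ with $V_F(s)>0$, descend from the root while keeping $F'\subseteq F$. If $\tau_{F'}$ touches some $x\in F$, then $x\notin F'$. The child $F'\cup\{x\}$ exists because its value is at least $V_F(s)$, and we move to it. After at most $f$ moves, $\tau_{F'}$ avoids $F$. Its reward is at least $V_{F'}(s)-\eta\ge V_F(s)-\eta$. ∎

**The graph.** Apply Lemma 3 at every start state with $\eta=\varepsilon/3$. If no trajectory is produced, every archive is adaptive.

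Otherwise, let $G$ be the union of the chosen trajectories, with target $\bot$. A step from $s$ to $s'$ by action $a$ is represented as $s\to(s,a)\to s'$, with its reward on the first edge and zero reward on the second. The graph has
$$n\le1+2n_0(2H)^{f+1}$$
vertices. It is acyclic, since a reachable cycle would give a trajectory that never terminates. Every path from a start state to $\bot$ is a trajectory of the MDP.

**The lengths.** Let $u(x)$ be the largest total reward of a path in $G$ from $x$ to $\bot$. For an edge with reward $r(x,y)$, define
$$w(x,y)=u(x)-r(x,y)-u(y)\ge0.$$
A path from $s$ to $\bot$ with reward $R$ has length $u(s)-R$. At a start state $u(s)\le1$, so each chosen trajectory has length at most $1$. Every edge lies on a chosen trajectory, and hence also has length at most $1$.

Round each length up to a multiple of $\varepsilon/(12H)$. A trajectory has at most $2H$ edges, so rounding adds at most $\varepsilon/6$ to its length. After rescaling, the lengths are integers between $0$ and $W=\lceil12H/\varepsilon\rceil$.

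**The archive.** Apply Theorem 1 with accuracy $\varepsilon/3$, and let $M$ be the maximum out-degree of the resulting graph $G'$. For $k=1,\dots,M$, let policy $\pi_k$ take the $k$-th retained action at each state. Where there is no such action, it acts arbitrarily. Every path in $G'$ from a start state to $\bot$ is followed by a policy stitched from these $M$ policies.

Fix $F$ and a start state $s$. There is nothing to prove if $V_F(s)=0$. Otherwise Lemma 3 gives a trajectory $\tau$ in $G-F$ with reward at least $V_F(s)-\varepsilon/3$. By Theorem 1, $G'-F$ has a path from $s$ to $\bot$ of unrounded length at most
$$\left(1+\frac\varepsilon3\right)\left(w(\tau)+\frac\varepsilon6\right)\le w(\tau)+\frac{2\varepsilon}3 .$$
The reward of this path is at least $V_F(s)-\varepsilon$.

Finally, put $\lambda=f\log(2n_0H/\varepsilon)$. Each of $f$, $\log n$ and $\log(nW)$ is $O(\lambda)$. Substituting into (3) gives $M\le\varepsilon^{-f}(C\lambda)^{3f+3}$. ∎

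## Appendix C: Proof of Proposition 3

**(a) Upper bounds for selection.** In a deterministic episodic MDP, no trajectory from the start repeats a state. Each trajectory in Lemma 3 is therefore followed by a policy, and taking $\eta=\varepsilon$ gives the first bound.

For a stochastic MDP, build a similar tree and store an optimal policy $\pi_{F'}$ at node $F'$. Branch on the sites outside $F'$ that this policy visits with probability greater than $\varepsilon/f$ in the undamaged MDP. There are at most $2fH/\varepsilon$ such sites, so the tree of depth $f$ has at most $2(2fH/\varepsilon)^f$ nodes.

Given $F$, descend through subsets of $F$ for as long as possible. At the final node $F'$, the policy touches $F\setminus F'$ with probability at most $\varepsilon$. Scores lie in $[0,1]$, so
$$J_F(\pi_{F'},s)\ge V_{F'}(s)-\varepsilon\ge V_F(s)-\varepsilon.$$

**(b) Lower bound for selection.** Take a chain of $H$ states. Each state has two actions leading to the next state: a fast action with reward $0$ and a careful action with reward $-1/(2f)$. The last step leads to $\bot$ and earns an additional reward of $1$.

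Let $F$ consist of the fast actions at any $f$ states, so that $V_F=1/2$. An $\varepsilon$-optimal policy must have a positive score. It must therefore be careful at those $f$ states, and at fewer than $2f$ states in total. One policy serves at most $\binom{2f}{f}$ failure sets, which gives
$$|\mathbb A|\ge\binom Hf\Big/\binom{2f}f\ge\left(\frac{H}{2f}\right)^f.$$

**(c) One random transition.** Put $h=H-1$. For $r=1,\dots,f$, create a chain
$$x_{r,0}\to x_{r,1}\to\dots\to x_{r,h}\to\bot,$$
with reward $1$ on the last step and $0$ elsewhere.

The coordinate sum takes at most $fh$ values on $\{1,\dots,h\}^f$. Hence some set $\mathcal K$ of at least $h^{f-1}/f$ vectors has a common sum. The start state has one action for each $k\in\mathcal K$. That action draws $r$ uniformly and moves to $x_{r,k_r}$.

Under the failure set $\{x_{r,k_r-1}:1\le r\le f\}$, action $k$ scores $1$. Any other $k'\in\mathcal K$ has $k'_r<k_r$ for some $r$, so its expected score is at most $1-1/f$. Since $\varepsilon<1/f$, every action in $\mathcal K$ must be the first action of some stored policy.

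**(d) Dependence on $f$ and $\varepsilon$.** Take a complete binary tree of depth $f-1$, directed toward its root, and connect the root to $\bot$. Each leaf $b$ is the last state of a chain $x_{b,0}\to\dots\to x_{b,q}$.

For $1\le k\le q$, the start state has an action $(b,k)$ leading to $x_{b,k}$ with reward $1-2\varepsilon(k-1)\ge2\varepsilon$. All other rewards are zero. Episodes last at most $q+f$ steps.

Fail $x_{b,k-1}$ and the $f-1$ siblings of the non-root nodes on the path from $b$ to the root. The only actions with a positive score are then $(b,k')$ with $k'\ge k$. Every action other than $(b,k)$ loses at least $2\varepsilon$. All $2^{f-1}q$ actions must therefore be first actions of stored policies. ∎
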